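# Homodyne compressed sensing: trading phases for precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homodyne tomography of a mode with at most $N$ photons ordinarily uses $N+1$ phases. We determine how many are needed for states of rank $r$. With exact data the answer is $2r+1$, whatever the cutoff and the number of modes. If the quadrature distributions are known to a precision $\delta$ that is inverse polynomial or finer, the answer is
$$\min\Big\{N,\ r+\frac{rN}{\log(1/\delta)}\Big\},$$
up to a constant factor for bounded rank and a logarithmic factor in general. In particular, $\Theta(N/\log N)$ fixed phases are necessary and sufficient to learn every pure state from polynomially many copies. We also show that a Kerr interaction in front of the detector removes this barrier: for each pure state, $\mathrm{polylog}(N)$ random settings then suffice.

## 1 Introduction

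Homodyne detection is the usual way to find out which state of light an experiment has produced. One fixes the phase of a local oscillator, records the distribution of the corresponding quadrature, and moves on to the next phase. An arbitrary state with at most $N$ photons requires $N+1$ phases [3]. The states of interest, however, often have small rank $r$. Compressed sensing then lowers the number of expectation values from about $N^2$ to $rN\,\mathrm{polylog}(N)$ [2]. Since one phase supplies about $N$ numbers, one may hope that $r\,\mathrm{polylog}(N)$ phases are enough.

Ohliger, Nesme, Gross, Liu and Eisert [1] described homodyne detection by a generalized tight frame. They observed successful reconstruction in noiseless simulations and left the theory of this case open. Their rigorous scheme, based on displacement operators, spends a new phase on each expectation value and so saves no phases.

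Other work concerns exact uniqueness. Jaming [4] showed that two suitable phases distinguish pure states with finitely many photons from one another. Without a cutoff, three phases never distinguish all pure states [5], and neither does any finite number [6]. In finite dimension there are explicit measurements that single out low-rank states among all states [7, 8, 9], but their stability constants are hard to estimate, as noted in [8].

In this paper we answer the question for homodyne detection, including the dependence on noise:

1. With *exact data*, $2r+1$ settings determine every state of rank $r$ among all states with finitely many photons, on any number of modes. No $2r$ settings do.

2. *Every* choice of $m\le cN$ phases amplifies errors by at least $e^{crN/m}$. The hoped-for $r\,\mathrm{polylog}(N)$ phases therefore cannot be robust for all low-rank states.

3. Our main technical result is a *matching upper bound*. For an explicit choice of phases, the amplification is at most $N^{O(r)}e^{O(r\log(2r)N/m)}$. The reconstruction is a convex program.

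4. We deduce the *number of phases* needed at a given precision or with a given number of copies, and extend the law to several modes.

5. With a *Kerr interaction*, efficient and polynomially stable compressed sensing becomes possible for each pure state.

Section 2 states the main theorem and treats exact data. Sections 3 and 4 prove the lower and upper bounds. Section 5 contains the applications. Standard estimates on Hermite functions are collected in the appendix.

## 2 Homodyne compressed sensing

Throughout, $1\le r\le N/2$. The letters $c,C$ denote positive absolute constants whose values may change, and constants in $O(\cdot)$ are absolute. We write $\|\cdot\|_p$ for Schatten norms of operators and $L^p$ norms of functions, and $\|\cdot\|$ for the operator or Euclidean norm.

### 2.1 Measurements and conditioning

Let $\mathcal H_N$ be spanned by the Fock states $|0\rangle,\dots,|N\rangle$, whose wave functions are the Hermite functions $h_j$. An operator $X$ on $\mathcal H_N$ has the entire kernel $K(z,w)=\sum_{j,l}X_{jl}h_j(z)h_l(w)$. Measuring $Q_\theta=Q\cos\theta+P\sin\theta$ gives the density
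$$p^X_\theta(x)=\sum_{j,l}X_{jl}e^{-i(j-l)\theta}h_j(x)h_l(x),\tag{1}$$
and $\|p_\theta^X\|_1\le\|X\|_1$. The characteristic function is
$$\chi_X(\zeta,y)=\mathrm{Tr}\big(Xe^{i(\zeta Q+yP)}\big)=\int K(x+\tfrac y2,x-\tfrac y2)\,e^{i\zeta x}\,dx.\tag{2}$$
Its restriction to the line through the origin at angle $\theta$ is the Fourier transform of $p^X_\theta$. Moreover, $\|X\|_2^2=\frac1{2\pi}\int|\chi_X|^2$. A phase shift preserves $\mathcal H_N$ and rotates $\chi_X$. For a set $\Theta$ of phases, put
$$\|X\|_\Theta=\max_{\theta\in\Theta}\|p_\theta^X\|_1 .$$

**Definition 1 (Condition number).** Let $\kappa(\Theta)$ be the supremum of $\|\sigma-\rho\|_1/\|\sigma-\rho\|_\Theta$ over states $\sigma\ne\rho$ on $\mathcal H_N$ with $\operatorname{rank}\rho\le r$.

The rank of $\sigma$ is unrestricted. If the distributions of $\rho$ are known to within $\delta$ in $L^1$, then *any* compatible state is within $2\kappa\delta$ of $\rho$, and finding one is a convex problem.

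We call a Hermitian operator *admissible* if it has at most $r$ negative eigenvalues. The differences $\sigma-\rho$ above are admissible.

**Theorem 1 (Phases against precision).** *Let $m\ge2r+1$.*

*(a) If $m\le cN$, then for every set $\Theta$ of $m$ phases there are states $\rho,\sigma$ on $\mathcal H_N$, of rank at most $r$ and with orthogonal supports, such that*
$$\|\sigma-\rho\|_\Theta\le e^{-crN/m}.$$

*(b) There is an explicit set $\Theta$ of at most $m$ phases such that every admissible $X$ on $\mathcal H_N$ satisfies*
$$\|X\|_1\le\exp\Big(C\log(2r)\frac{rN}{m}+Cr\log N\Big)\,\|X\|_\Theta .$$

For bounded rank, the best condition number is thus $e^{\Theta(N/m)}$, up to a polynomial factor.

### 2.2 Uniqueness with exact data

On $k$ modes, a setting is a vector $\theta$ of local phases. The joint density is given by (1) with multi-indices.

**Theorem 2 (Exact reconstruction).** *Let $\omega_1,\dots,\omega_k,\pi$ be rationally independent. The settings $0,\omega,\dots,2r\omega$ determine each state of rank at most $r$ with finite Fock support among all states with finite Fock support. No $2r$ settings do so, even with at most $2r$ photons.*

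Proof: We adapt the antidiagonal argument of [7, 8, 9]. Let $X\neq0$ be Hermitian, with finite support and vanishing data. Order multi-indices lexicographically. Let $d$ be the largest $j+l$ with $X_{jl}\ne0$, and put $J=\{j:X_{j,d-j}\ne0\}$.

The coefficient of $x^d$ in $e^{|x|^2}p^X_\theta(x)$ is $e^{id\cdot\theta}\sum_{j\in J}a_je^{-2ij\cdot\theta}$, with all $a_j\ne0$. The numbers $e^{-2ij\cdot\omega}$ are distinct, so Vandermonde's determinant gives $|J|\ge2r+2$.

The map $j\mapsto d-j$ reverses the order of $J$. Hence the principal submatrix of $X$ on $J$ is antitriangular and invertible. It vanishes on the block of its $r+1$ largest indices. An invertible Hermitian matrix with such a block has at least $r+1$ negative eigenvalues, so $X$ is not admissible.

For the converse, use the identity
$$\chi_{[Q_\theta,Y]}(\zeta,y)=(y\cos\theta-\zeta\sin\theta)\,\chi_Y(\zeta,y).\tag{3}$$
This is the operator form of the classical construction of "ghosts" in X-ray tomography. Apply the commutators for $2r$ given phases to $|0\rangle\langle0|$. The result is a nonzero traceless Hermitian operator on $\mathcal H_{2r}$ with vanishing data. Its positive and negative parts give two orthogonal states with equal data, one of rank at most $r$. Any further modes are left in the vacuum. ∎

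## 3 Instability of few phases

Well-separated wave packets are a familiar source of instability in phase retrieval [10]. Here we squeeze the packets along the line joining them, and use the rank to hide them exactly from the nearest phases.

**Lemma 1 (Hidden coherence).** *Let $0<\beta\le1$ and $\beta N\ge Cr$. Suppose that fewer than $r$ phases of $\Theta$ lie within $\beta$ of $\theta_*$ modulo $\pi$. Then there are orthogonal states $\rho,\sigma$ on $\mathcal H_N$ of rank at most $r$ with $\|\sigma-\rho\|_\Theta\le e^{-c\beta N}$. They depend on $\Theta$ only through these nearby phases.*

Proof: Rotate so that $\theta_*=0$. With $p_0=\sqrt N/2$, put
$$e_j^\pm(x)=e^{\pm ip_0x}\beta^{-1/4}h_j(x/\sqrt\beta).$$
Apply to $|e_0^+\rangle\langle e_0^-|$ one commutator $[Q_\theta,\cdot\,]$ for each nearby phase. Each raises the indices by at most one. After normalization we obtain
$$B=\sum_{j,l<r}B_{jl}|e_j^+\rangle\langle e_l^-|,\qquad\|B\|=1 .$$
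By (3), $B$ is indeed nonzero, and $p^B_\theta=0$ at the nearby phases.

For any other phase, $|\tan\theta|\ge\beta$. The distribution of $Q_\theta$ in $e_j^\pm$ is $w^{-1}h_j(x/w\mp d)^2$, where
$$w^2=\beta\cos^2\theta+\beta^{-1}\sin^2\theta,\qquad d=\frac{p_0\sin\theta}{w},\qquad d^2\ge\frac{\beta N}8 .$$
The Cauchy–Schwarz inequality and (A2) give
$$\|p_\theta^B\|_1\le2^r\int e^{-((x-d)^2+(x+d)^2)/6}\,dx\le4\cdot2^re^{-\beta N/24}.\tag{4}$$

Next we truncate. Let $\Pi$ project onto $\mathcal H_N$, and put $J=\lfloor\beta N/200\rfloor\ge r$. The Gaussian unitary taking $|j\rangle$ to $e_j^\pm$ conjugates the annihilation operator $a$ into
$$(\sqrt\beta\,Q+iP/\sqrt\beta\pm ip_0)/\sqrt2 .$$
On $\mathcal H_{2J-1}$ this has norm at most $(p_0+4\sqrt{J/\beta})/\sqrt2\le0.56\sqrt N$. Therefore, for $j<r$,
$$\|(1-\Pi)e_j^\pm\|\le(N-J)^{-J/2}\|a^Je_j^\pm\|\le(3/5)^J .$$
It follows that $\|B-\Pi B\Pi\|_1\le2r^2(3/5)^J$.

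One of $B+B^\dagger$ and $i(B-B^\dagger)$ has norm at least $1$. Let $X$ be its compression to $\mathcal H_N$. Then $\|X\|_1\ge1/2$, while $|\mathrm{Tr}X|\le\|X\|_\Theta\le e^{-c\beta N}$.

The quadratic form of $X$ vanishes on $\ker(\Pi B\Pi)$, which has codimension at most $r$. So the positive and negative parts $X_\pm$ have rank at most $r$. Their traces $t_\pm$ are at least $1/5$. For $\sigma=X_+/t_+$ and $\rho=X_-/t_-$ we have $\sigma-\rho=(X-\rho\,\mathrm{Tr}X)/t_+$, which proves the lemma. ∎

To prove Theorem 1(a), take $\beta=r/m$. For uniformly random $\theta_*$, the expected number of phases within $\beta$ is $2r/\pi<r$, so Lemma 1 applies to some $\theta_*$. ∎

Randomizing the phases does not help. Take $r=1$ and $\beta=1/(10m)$. For any distribution of $\Theta$, some $\theta_*$ has no nearby phase with probability at least $0.9$. With that probability, one *fixed* pair of orthogonal pure states has $\|\sigma-\rho\|_\Theta\le e^{-cN/m}$.

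## 4 Robust reconstruction

We arrange the phases in clusters of $2r+1$. A cluster measures derivatives with respect to the phase, as in the transport-of-intensity method [11]. We first show that it controls $K$ very close to the diagonal. We then use admissibility a second time to reach a much wider strip. By (2), the strips of the different clusters cover the relevant part of phase space.

Both steps use a classical factorization [12]. Let $f_1,\dots,f_s$ be linearly independent holomorphic functions. Let $W_k$ be the Wronskian of the first $k$, with $W_0=1$, and put $q_k=W_k/W_{k-1}$ and $b_k=q_k'/q_k$. Then
$$(\partial-b_s)\cdots(\partial-b_1)f_k=0\qquad(1\le k\le s).\tag{5}$$
Wronskians are used in a related, purely algebraic way in the construction of subspace designs [13].

### 4.1 What one cluster determines

Write $K(z,w)=e^{-(z^2+w^2)/2}R(z,w)$, where $R$ is a polynomial. Define
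$$g_j(x)=e^{-x^2}\,\partial_y^jR(x+\tfrac y2,x-\tfrac y2)\big|_{y=0}.$$
Each $g_j$ is $e^{-x^2}$ times a polynomial of degree at most $2N$, and $g_j=0$ for $j>2N$. The operator $\mathcal D=d/dx+2x$ differentiates the polynomial factor. By the appendix, its norm on this space is $N^{O(1)}$ with respect to $\|\cdot\|_\infty$.

**Lemma 2 (Low derivatives dominate).** *There is $\lambda=N^{O(1)}$ such that, for every admissible $X$, the maximum $\mu=\max_j\lambda^{-j}\|g_j\|_\infty$ is attained at some $j\le2r$.*

Proof: As in Wiman–Valiron theory [14], we compare with strictly log-concave weights $w_j=\lambda^je^{-j^2/N}$. For $j\le2N+1$, the ratio $w_{j+1}/w_j$ lies between $e^{-6}\lambda$ and $\lambda$. Normalize $X\neq0$ so that $\max_j\|g_j\|_\infty/w_j=1$, and let $j$ attain this maximum. It suffices to show $j\le2r$, since then $\|g_n\|_\infty\le\lambda^{n-j}\|g_j\|_\infty$ for all $n\ge j$.

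Suppose that $j>2r$. Choose $d\in\{1,2\}$ with the parity of $j$, and set $a=(j-d)/2$ and $b=(j+d)/2$. Then $r\le a<b\le N+1$. All exponents below are independent of $\lambda$.

The negative part of $X$ contributes $-\sum_{k\le s}f_k(x)\overline{f_k(x')}$ to $R(x,x')$, with $s\le r$ independent polynomials $f_k$. Their Wronskians have at most $N^3$ zeros in total. Also, $|g_j|\ge(1-\frac1{10N})w_j$ on an interval of length $N^{-O(1)}$. Choose $x_0$ in this interval at distance at least $N^{-O(1)}$ from all the zeros. Then
$$|b_k^{(\nu)}(x_0)|\le N^{O(\nu+1)}\qquad(\nu\le N+1).$$

For $n\in\{a,b\}$, put
$$\mathcal L_n=\partial^{\,n-s}(\partial-b_s)\cdots(\partial-b_1).$$
By Leibniz' rule, the coefficient of $\partial^{n-t}$ is a sum of at most $(n+1)^{2t}$ signed products of derivatives $b_k^{(\nu)}$. In each product the numbers $\nu+1$ add up to $t$. At $x_0$, this coefficient therefore has modulus at most $N^{O(t)}$.

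Apply $\mathcal L_n$ to the first variable of $R$ and $\overline{\mathcal L_{n'}}$ to the second, and set
$$\Gamma_{nn'}=e^{-x_0^2}\,(\mathcal L_n\otimes\overline{\mathcal L_{n'}})R\,(x_0,x_0),\qquad n,n'\in\{a,b\}.$$
By (5) the negative part of $X$ drops out, so $\Gamma$ is positive semidefinite.

The two partial derivatives of $R$ are $\frac12\partial_x\pm\partial_y$. Expanding them gives
$$\big|\Gamma_{nn'}-(-1)^{n'}g_{n+n'}(x_0)\big|\le\sum_{t=1}^{n+n'}N^{O(t)}w_{n+n'-t}\le\frac{w_{n+n'}}{10N},$$
provided $\lambda$ is a large enough power of $N$. The inequality $|\Gamma_{ab}|^2\le\Gamma_{aa}\Gamma_{bb}$ now yields
$$1-\frac1{5N}\le\Big(1+\frac1{10N}\Big)\frac{\sqrt{w_{j-d}w_{j+d}}}{w_j}\le e^{-0.9/N}.$$
This is false. ∎

The lemma remains true if $\lambda$ is increased. We take $\lambda$ larger than both $20\sqrt N$ and the norm of $\mathcal D$. Let $D(x,t)$ be the closed complex disc with centre $x$ and radius $t$.

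**Lemma 3 (One cluster).** *There is $\Delta=N^{-O(1)}$ with the following property. If $X$ is admissible and $\|p^X_\theta\|_1\le\delta$ for $\theta=\arctan(\nu\Delta)$, $\nu=0,\dots,2r$, then*
$$|K|\le N^{O(r)}\delta\quad\text{on }D(x_0,1/\lambda)^2,\text{ for all real }|x_0|\le\lambda.$$

Proof: By (2),
$$\chi_X(\zeta,y)=e^{-y^2/4}G(y),\qquad G(y)=\sum_j\hat g_j(\zeta)\frac{y^j}{j!}.$$
Let $l\le2r$ attain $\mu$. By the appendix, there is $\zeta$ with $N^{-C}\le|\zeta|\le N^C$ such that
$$|\hat g_l(\zeta)|\ge N^{-C}\lambda^l\mu,\qquad|\hat g_j(\zeta)|\le N^C\lambda^j\mu\quad\text{for all }j.$$
Choose $\Delta=N^{-O(1)}$ so small that, for $|y|\le2r\Delta N^C$, we have $e^{y^2/4}\le2$ and
$$|G^{(l)}(y)-\hat g_l(\zeta)|\le N^C\lambda^l\mu\,(e^{\lambda|y|}-1)\le\tfrac12|\hat g_l(\zeta)|.$$

The $l$-th difference quotient of $G$ at $0$ with step $\Delta\zeta$ is an average of $G^{(l)}$ over such $y$. Its modulus is thus at least $\frac12|\hat g_l(\zeta)|$. It is formed from the values $G(\nu\Delta\zeta)$, which the data bound by $2\delta$. Hence $|\hat g_l(\zeta)|\le2^{l+2}\delta/|\Delta\zeta|^l$, and so $\mu\le N^{O(r)}\delta$.

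Finally, $\|\mathcal D^tg_j\|_\infty\le\lambda^{t+j}\mu$. Taylor expansion gives $e^{-x_0^2}|R|\le e^3\mu$ on $D(x_0,1/\lambda)^2$. There we also have $|e^{x_0^2-(z^2+w^2)/2}|\le e^3$. ∎

### 4.2 Propagation away from the diagonal

Analytic continuation from discs of radius $1/\lambda$ would lose a factor $\log N$ in the exponent. We avoid this by first passing to a disc whose relative size depends only on the rank.

Let $s\ge2$ and $\ell_0=c_0/s^3$. Suppose that $L\ge1$ and $\varrho>0$ satisfy
$$\varrho\le\frac1{C_0s^2L},\qquad L\ge C_0\,s\log(1/\varrho).\tag{6}$$
Here $c_0$ is a small and $C_0$ a large absolute constant.

**Lemma 4 (Growth in a subspace).** *Let $f_1,\dots,f_s$ be holomorphic and bounded by $1$ on the unit disc. Choose $(x_c,\ell)$ uniformly in $[-\frac18,\frac18]\times[\ell_0,2\ell_0]$, and put $x_0=x_c+\ell$. With probability at least $3/4$, every $f=\sum_k\alpha_kf_k$ with $|\alpha_k|\le1$ satisfies*
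$$\sup_{D(x_c,\ell)}|f|\le e^{L/10}\Big(\sup_{D(x_0,\varrho)}|f|+e^{-L}\Big).\tag{7}$$

Proof: Replace $f_k$ by $f_k+\eta_kz^{k-1}$, with $|\eta_k|=e^{-L}/s$. This changes $f$ by at most $e^{-L}$. It is therefore enough to prove (7) for the new functions, with the factor $e^{L/20}$ and no additive term.

Normalize the Wronskians by dividing each $\nu$-th derivative by $\nu!$, which does not affect (5). Then $W_k(0)$ is affine in $\eta_k$ with slope $W_{k-1}(0)$. Choosing the arguments of the $\eta_k$ in turn, we get
$$|W_k(0)|\ge(e^{-L}/s)^k\ge e^{-2sL}.$$
Cauchy's estimates give $|W_k|\le e^{sL}$ on $D(0,\frac34)$. By Jensen's formula, $W_k$ has $O(sL)$ zeros $z_i$ in $D(0,\frac12)$.

The function $\log|W_k(z)|-\sum_i\log|z-z_i|$ is harmonic on that disc. It is at most $O(sL)$, by the maximum principle on $D(0,\frac34)$, and at least $-2sL$ at the origin. By Harnack's inequality its gradient is $O(sL)$ on $D(0,\frac14)$.

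Let $S$ be the boundary of $D(x_c,\ell)$. The oscillation of $\log|z-z_i|$ on $S$ is $\log\frac{t+\ell}{|t-\ell|}$, where $t=|z_i-x_c|$. Its mean over $\ell$ is $O(\min\{1,\ell_0/t\})$, so its full mean is $O(\ell_0\log(1/\ell_0))$. Consequently
$$\Omega=\sum_{k\le s}\operatorname{osc}_S\log|W_k|$$
has mean $O(s^2L\,\ell_0\log(1/\ell_0))$. For small $c_0$, Markov's inequality gives $\Omega\le L/100$ with probability at least $7/8$. The probability that $x_0$ lies within $2\varrho$ of a zero is $O(s^2L\varrho)\le1/8$. Assume that both estimates are favourable.

Put $\varphi_0=f$ and
$$\varphi_k=(\partial-b_k)\varphi_{k-1}=q_k\,(\varphi_{k-1}/q_k)'.$$
By (5), $\varphi_s=0$. On $D(x_0,\varrho)$ we have $|b_k|\le\varrho^{-2}$. Cauchy's estimates, on discs shrinking by $\varrho/s$ at each step, give
$$|\varphi_k(x_0)|\le\varrho^{-3s}\sup_{D(x_0,\varrho)}|f|.$$
Integrating $(\varphi_{k-1}/q_k)'$ from $x_0$ along $S$ gives
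$$\sup_S|\varphi_{k-1}|\le e^{\operatorname{osc}_S\log|q_k|}\Big(|\varphi_{k-1}(x_0)|+\sup_S|\varphi_k|\Big).$$
Hence $\sup_S|f|\le e^{2\Omega}s\varrho^{-3s}\sup_{D(x_0,\varrho)}|f|$. By (6) the prefactor is at most $e^{L/20}$. The maximum principle finishes the proof. ∎

The positive part of $X$ can have large rank, so Lemma 4 does not apply to $K$ directly. A single random combination of its eigenfunctions turns out to be enough.

**Lemma 5 (Propagation of smallness).** *Assume (6) with $s=r+1$, and let $n\le1/\varrho$. Let $u$ and $v$ be holomorphic maps from the unit disc to the closed unit balls of $\mathbb C^r$ and $\mathbb C^n$. With the bilinear dot product, put*
$$F(z,w)=v(z)\cdot\overline{v(\bar w)}-u(z)\cdot\overline{u(\bar w)}.$$
*If $|F|\le e^{-2L}$ on $D(x_0,2\varrho)^2$ for all real $|x_0|\le\frac14$, then*
$$|F|\le2e^{-cL/\log(2r)}\quad\text{on }D(0,\tfrac14)^2.$$

Proof: For a given $x_0$, define $U\alpha=\alpha\cdot u$ and $V\gamma=\gamma\cdot v$ as maps into the Hardy space of $D(x_0,2\varrho)$, with normalized arc length. The operator $VV^\dagger-UU^\dagger$ has kernel $F(z,\bar w)$, so its norm is at most $e^{-2L}$.

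We use $\|\sqrt A-\sqrt{A'}\|\le\|A-A'\|^{1/2}$ for positive operators [15]. With the polar decompositions of $U$ and $V$, this gives a contraction $B$ such that $\|V-UB\|\le e^{-L}$. The remainder $E=v-B^Tu$ therefore satisfies $\|E\|\le2e^{-L}$ on $D(x_0,\varrho)$.

For each $\gamma\in\{\pm n^{-1/2}\}^n$, apply Lemma 4 to $u_1,\dots,u_r,\gamma\cdot v$. By averaging, some $(x_c,\ell)$ satisfies (7) for more than half of the $\gamma$. Fix it, together with the corresponding $x_0$, $B$ and $E$.

Let $i$ and $z_*\in D(x_c,\ell)$ maximize $|E_i(z_*)|$. Flipping the $i$-th sign shows that $|\gamma\cdot E(z_*)|\ge n^{-1/2}|E_i(z_*)|$ for at least half of the $\gamma$. Choose $\gamma$ with both properties. Applying (7) to $\gamma\cdot E$ gives
$$\sup_{D(x_c,\ell)}\|E\|\le3n\,e^{-0.9L}\le e^{-0.8L}.$$

Let $F_0$ be obtained from $F$ by replacing $v$ with $B^Tu$. Then $|F-F_0|\le\|E(z)\|+\|E(\bar w)\|$, so $|F_0|\le5e^{-L}$ on $D(x_0,\varrho)^2$. Each $F_0(\cdot,w)$ is a combination of the $u_k$ with coefficients of modulus at most $1$, and $\overline{F_0(z,w)}=F_0(\bar w,\bar z)$. We may thus apply (7) in each variable in turn. On $D(x_c,\ell)^2$ this gives $|F_0|\le7e^{-0.8L}$, and hence $|F|\le e^{-L/2}$.

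For $z,w\in D(0,\frac14)$, consider
$$t\mapsto F\big(x_c+t(z-x_c),\,x_c+t(w-x_c)\big).$$
It is bounded by $2$ for $|t|\le2$, and by $e^{-L/2}$ for $|t|\le\ell_0$. Hadamard's three-circles theorem at $t=1$ gives the claim, because $\log(2/\ell_0)=O(\log(2r))$. ∎

### 4.3 Covering phase space

We now prove Theorem 1(b). Let $M=\min\{N,\lfloor m/(2r+1)\rfloor\}$ and
$$\Theta=\Big\{\frac{\pi j}M+\arctan(\nu\Delta):\ 0\le j<M,\ 0\le\nu\le2r\Big\}.\tag{8}$$
For a large constant $C_1$, put
$$T=N/M+\log N,\qquad L=C_1\big(T\log(2r)+r\log N\big).$$
It suffices to rule out an admissible $X$ with $\|X\|_1=1$ and $\|X\|_\Theta\le e^{-3L}$.

We first bound the tails. By (A2),
$$|K(x+\tfrac y2,x-\tfrac y2)|\le2^Ne^{-x^2/3-y^2/12}.$$
So the range $|x|>10\sqrt N$ contributes at most $e^{-30N}$ to (2). Applying the same bound after a rotation gives $|\chi_X(\xi)|\le4\cdot2^Ne^{-|\xi|^2/12}$ for $\xi\in\mathbb R^2$. Therefore
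$$\frac1{N+1}\le\|X\|_2^2\le\frac1{2\pi}\int_{|\xi|\le10\sqrt N}|\chi_X|^2+e^{-10N}.\tag{9}$$

Fix $|\xi|\le10\sqrt N$. After rotating by a suitable $\pi j/M$, we have $\xi=(\zeta,y)$ with $|y|\le b/2$, where $b=32\sqrt N/M$. Lemma 3, applied to the $j$-th cluster, gives $|K|\le e^{-2L}$ on $D(x_0,1/\lambda)^2$ for $|x_0|\le\lambda$.

Write $X=\sum_{i\le N+1}|v_i\rangle\langle v_i|-\sum_{i\le r}|u_i\rangle\langle u_i|$ using its positive and negative parts. By (A1) with $t=e^{-1/M}$,
$$\|u(z)\|,\ \|v(z)\|\le e^{CT}\qquad(|\operatorname{Im}z|\le b).$$
For real $|x|\le10\sqrt N$, apply Lemma 5 to $e^{-CT}u(x+bz)$ and $e^{-CT}v(x+bz)$.

To meet its hypotheses, take $\varrho=1/(N^{C_2}L)$. A large $C_2$, independent of $C_1$, ensures $2\varrho b\le1/\lambda$, $N+1\le1/\varrho$ and the first condition in (6). The second holds for large $C_1$, since $\log(1/\varrho)=O(\log N+\log C_1)$. Increasing $C_1$ if necessary, we obtain
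$$|K(x+\tfrac y2,x-\tfrac y2)|\le2e^{2CT-cC_1T}\le N^{-100}.$$
Thus $|\chi_X(\xi)|\le20N^{-99}+e^{-30N}$ throughout the disc. This contradicts (9). ∎

## 5 Applications

### 5.1 Numbers of phases and copies

Let $m(N,r,\delta)$ be the least number of phases for which $\|\sigma-\rho\|_\Theta\le\delta$ forces $\|\sigma-\rho\|_1\le1/10$, for all pairs in Definition 1.

**Corollary 1 (Number of phases).** *Put $m_0=\min\{N,\ r+rN/\log(1/\delta)\}$. For $\delta\le N^{-C}$,*
$$c\,m_0\le m(N,r,\delta)\le C\,m_0\log N.$$
*For $\delta\le N^{-Cr}$, the factor $\log N$ can be replaced by $\log(2r)$.*

Proof: The lower bound follows from Theorems 1(a) and 2.

For the upper bound, first use $N+1$ equidistant phases. On each circle about the origin, $\chi_X$ is a trigonometric polynomial of degree at most $N$, known at $2N+2$ equidistant points. Its mean square is therefore at most $\|X\|_\Theta^2$, and (9) gives $\kappa=O(N)$. Hence $m(N,r,\delta)\le N+1$. This suffices when $\delta\ge N^{-Cr}$, since then $m_0\ge cN/\log N$. For smaller $\delta$, combine it with Theorem 1(b). ∎

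Now consider statistical errors. Distinguishing the two states in Theorem 1(a) takes $\Omega(e^{crN/m})$ copies, however the shots are allocated among the phases of $\Theta$. Indeed, each shot adds at most $e^{-crN/m}$ to the total variation distance.

Conversely, each $p^\rho_\theta$ lies in a known space of dimension $2N+1$. Estimating its orthonormal coefficients by sample means gives $L^1$ error $\delta$ from $N^{O(1)}\delta^{-2}$ shots, with high probability. So $N^{O(1)}\kappa^2/\varepsilon^2$ copies give trace-norm error $\varepsilon$. *For bounded rank, tomography with polynomially many copies is possible exactly when the number of phases is $\Omega(N/\log N)$.*

The cutoff can be replaced by a tail condition. Suppose $\rho$ and $\sigma$ have $\langle e^{\eta\hat n}\rangle\le A$, with fixed $0<\eta\le1$, $A$ and $r$. Truncation at $N=\lceil2\eta^{-1}\log(1/\delta)\rceil$ costs $O(\sqrt A\,\delta)$ and preserves admissibility. With $O(r\log(2r)/\eta)$ phases, the factor in Theorem 1(b) is at most $e^{\eta N/4}N^{Cr}$. Data that agree to within $\delta$ then force $\|\sigma-\rho\|_1\le\delta^{1/2-o(1)}$. The phases depend on $\delta$, but their number does not.

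### 5.2 Several modes

**Theorem 3 (Multimode law).** *Fix $r$ and $k$. On $\mathcal H_N^{\otimes k}$, the best condition number attainable with $m$ local homodyne settings satisfies*
$$c'Nm^{-1/k}\le\log\kappa\le C'\big(Nm^{-1/k}+\log N\big)$$
*for $(2r+1)^k\le m\le c'N^k$. The constants $c',C'$ depend only on $r$ and $k$.*

Polynomial stability therefore takes $\Theta((N/\log N)^k)$ settings.

Proof: For the lower bound, let $\beta=m^{-1/k}$. By averaging, some box of half-width $\beta$ in the torus of phases contains no setting. Rotate its centre to zero, and repeat the proof of Lemma 1 with $B=(|e_0^+\rangle\langle e_0^-|)^{\otimes k}$. For each setting, (4) bounds at least one factor of the density. The other factors have $L^1$ norm at most $1$.

For the upper bound, use the $k$-fold product of the set (8) for $\lfloor m^{1/k}\rfloor$ phases. Theorem 1(b) and the appendix give
$$\|Y\|\le\kappa'\max_{\theta\in\Theta}\|p^Y_\theta\|_\infty$$
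for admissible single-mode $Y$, with $\log\kappa'\le C'(Nm^{-1/k}+\log N)$.

Each value of a joint density is the expectation of $X$ in a product vector. Contracting an admissible $X$ with a product vector on all modes but one leaves an admissible operator. We can therefore replace the measurement vectors by arbitrary unit vectors, one mode at a time, at a cost of $\kappa'$ each. By polarization, every Fock matrix element of $X$ is at most $(2\kappa')^k\max_\theta\|p_\theta^X\|_\infty$. Converting the norms costs $N^{O(k)}$. ∎

### 5.3 Efficient compressed sensing using a Kerr interaction

A single-mode Gaussian unitary before the detector only changes which quadrature is measured, so Theorem 1(a) still applies. A Kerr interaction behaves differently.

The setting $(\theta,\tau)$ consists of a displacement by $\alpha=100\sqrt N$, the unitary $U=e^{-i(\theta\hat n+\tau\hat n^2)}$, and a measurement of $Q$. Draw $M$ pairs $(\theta,\tau)$ independently and uniformly from $[0,2\pi)^2$. For each, use the three settings $(\theta+\arctan(\nu\Delta),\tau)$, $\nu=0,1,2$. Here $\Delta$ comes from Lemma 3 with cutoff $2N'$, where $N'=9000N$.

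**Theorem 4 (Kerr-assisted reconstruction).** *Let $N$ be large and $M\ge(\log N)^C$. For each unit vector $\psi\in\mathcal H_N$, the following holds with probability at least $1-1/N$. Every state $\sigma$ on $\mathcal H_N$ whose $3M$ distributions are within $\delta$ of those of $\psi$ in $L^1$ satisfies*
$$1-\langle\psi|\sigma|\psi\rangle\le N^C(\delta+2^{-N}).$$

Proof: The displacement conjugates $\hat n-\alpha^2$ into $a^\dagger a+\alpha(a+a^\dagger)$, which has norm less than $500N$ on $\mathcal H_{2N}$. Taking its $N$-th power shows that displaced unit vectors of $\mathcal H_N$ are within $2^{-N}$ of
$$\mathcal B=\operatorname{span}\{|n\rangle:N'\le n\le2N'\}.$$
We replace $\psi$ and $\sigma$ by their displaced compressions to $\mathcal B$, at a cost of $O(2^{-N})$.

For $\varphi\in\mathcal B$ and $x\in I=[-\sqrt{N'},\sqrt{N'}]$, put
$$J_\varphi(x)=\big(N'^{1/4}\varphi(x),\ N'^{-1/4}\varphi'(x)\big).$$
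Let $e(x)$ be a unit vector of which $J_{U\psi}(x)$ is a multiple. Define
$$\langle\varphi|H_U|\varphi\rangle=\frac1{|I|}\int_I\big|\det\big(e(x),J_{U\varphi}(x)\big)\big|^2dx .$$
Then $0\le H_U\le C$ and $H_U\psi=0$. Lemma 3 and Cauchy's estimates give
$$\mathrm{Tr}(H_U\sigma)=\mathrm{Tr}\big(H_U(\sigma-|\psi\rangle\langle\psi|)\big)\le N^{O(1)}(\delta+2^{-N}).\tag{10}$$

It remains to show that the average of the $H_U$ has a gap. Normalize $\psi$, and let $\varphi\perp\psi$ be a unit vector in $\mathcal B$. Write $\mathbb E$ for the mean over $\theta,\tau$ and $x\in I$. The sums $n+l$ and $n^2+l^2$ determine $\{n,l\}$. Parseval's identity and (A3) therefore give
$$\mathbb E\,|\det(J_{U\psi},J_{U\varphi})|^2=\sum_{n<l}|\psi_n\varphi_l-\psi_l\varphi_n|^2\;\mathbb E\det(J_{h_n},J_{h_l})^2\ge c.$$
By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E\langle\varphi|H_U|\varphi\rangle\cdot\mathbb E\big(\|J_{U\psi}\|^4\|J_{U\varphi}\|^2\big).$$

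We now use the discrete restriction estimate of Guth, Maldague and Wang [16]:
$$\Big\|\sum_{0\le n\le D}a_ne^{i(n\theta+n^2\tau)}\Big\|_{L^6([0,2\pi)^2)}\le C(\log D)^C\Big(\sum_n|a_n|^2\Big)^{1/2}\qquad(D\ge2).$$
Together with (A3) and Hölder's inequality, it bounds the last factor by $(\log N)^{O(1)}$. Hence $\mathbb EH_U\ge(\log N)^{-O(1)}$ on $\psi^\perp$.

The matrix Chernoff bound [17] says that the average of $M$ independent copies of a $d\times d$ matrix $0\le H\le C$ with $\mathbb EH\ge\gamma$ is at least $\gamma/2$, except with probability $d\,e^{-cM\gamma}$. Applying it on $\psi^\perp$ and averaging (10) proves the theorem. ∎

## 6 Summary

We have determined how far low rank reduces the number of phases in homodyne tomography.

- With exact data, the number is $2r+1$.
- With noise, the logarithm of the best condition number is $rN/m$, up to a factor $O(\log(2r))$ and an additive term $O(r\log N)$. We do not know whether the factor $\log(2r)$ is necessary.
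- For bounded rank, polynomial stability allows a saving of exactly one factor of order $\log N$ per mode. The lower bounds concern sets of phases chosen in advance. Adaptive choice of new phases remains open.
- A Kerr interaction gives polylogarithmically many settings for each pure state. We have not treated higher rank in that setting.

The upper bounds assume ideal detectors and phase spacings inverse polynomial in $N$. Their exponents have not been optimized.

## Appendix

### Equivalence of norms

For $g\in\mathcal H_D$, the identity $Q^2+P^2=2\hat n+1$ gives $\|xg\|_2,\|g'\|_2\le\sqrt{2D+1}\,\|g\|_2$. Also,
$$\|g\|_\infty^2\le2\|g\|_2\|g'\|_2,\qquad\|g\|_1\le\sqrt\pi\,\|\sqrt{1+x^2}\,g\|_2,\qquad\|g\|_2^2\le\|g\|_1\|g\|_\infty .$$
For $D=O(N)$, the $L^1$, $L^2$ and $L^\infty$ norms of $g$ and $\hat g$ therefore agree up to factors $N^{O(1)}$. Likewise, $\|g'\|_\infty$ and $\|xg\|_\infty$ are at most $N^{O(1)}\|g\|_\infty$. In particular, $|g|$ reaches half its maximum at some point with $N^{-C}\le|x|\le N^C$. These statements survive rescaling $x$ by a constant, so they apply to $g_j$, $\hat g_j$ and $p^X_\theta$.

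### Growth and decay

Mehler's formula [18] gives, for $0<t<1$,
$$\sum_{j\le D}|h_j(x+iy)|^2\le\frac{t^{-D}}{\sqrt{\pi(1-t^2)}}\exp\Big(-\frac{1-t}{1+t}x^2+\frac{1+t}{1-t}y^2\Big).\tag{A1}$$
With $t=1/2$ and $y=0$,
$$\sum_{j\le D}h_j(x)^2\le2^De^{-x^2/3}.\tag{A2}$$

### Wronskians in the oscillatory region

In the notation of Section 5.3, for large $N$ and distinct $n,l\in[N',2N']$,
$$\sup_I\|J_{h_n}\|\le C,\qquad\frac1{|I|}\int_I\det(J_{h_n},J_{h_l})^2\,dx\ge c.\tag{A3}$$

Put $\omega_n(x)=\sqrt{2n+1-x^2}$ and $\Phi_n(x)=\int_0^x\omega_n-n\pi/2$. The Plancherel–Rotach asymptotics [18] give, uniformly on $I$,
$$h_n=\sqrt{\tfrac2{\pi\omega_n}}\,(\cos\Phi_n+o(1)),\qquad h_n'=-\sqrt{\tfrac{2\omega_n}\pi}\,(\sin\Phi_n+o(1)).$$
This proves the first bound. With $t=\sqrt{\omega_l/\omega_n}$,
$$\pi\det(J_{h_n},J_{h_l})=(t^{-1}+t)\sin(\Phi_n-\Phi_l)+(t^{-1}-t)\sin(\Phi_n+\Phi_l)+o(1).$$
Since $t^4\in[\frac13,3]$, the second coefficient is at most $0.27$ times the first in modulus.

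The modulus of $(\Phi_n-\Phi_l)'$ lies between $0.49|n-l|/\sqrt{N'}$ and $|n-l|/\sqrt{N'}$. So this phase changes monotonically by at least $0.98$ across $I$. It follows that $|\sin(\Phi_n-\Phi_l)|\ge1/3$ on a fixed fraction of $I$, which proves the second bound.
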